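# A Short Proof of the Regret Bounds for Deterministic Sequencing of Exploration and Exploitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policy based on Deterministic Sequencing of Exploration and Exploitation (DSEE) samples the arms of a bandit cyclically at prescribed times and acts greedily at all others. Vakili, Liu, and Zhao proved that it has logarithmic regret whenever the rewards are light-tailed. A short, self-contained proof of their theorem is given. It needs no deviation bound for individual arms, no event on which all estimates are accurate, and no union bound. All arms have the same number of exploration samples whenever the policy exploits, so a wrong choice is dominated by a single product of independent factors, whose mean at time $t$ is at most $t^{-2}$. This also sharpens the theorem: each inferior arm is exploited fewer than two times in expectation. Their heavy-tailed theorems are obtained as well, each from one elementary inequality between real numbers.

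## I. Introduction

### A. Multi-Armed Bandit

A player facing a multi-armed bandit (MAB) repeatedly selects one of $N$ sources of random reward, called arms, whose distributions are not given. Regret measures how far the expected earnings over $T$ plays fall below those of the best arm. Robbins [2] obtained sublinear regret by forcing a sparse set of plays. Lai and Robbins [3] identified $\log T$ as the optimal order, and Auer, Cesa-Bianchi, and Fischer [4] attained it for bounded rewards with an index policy.

### B. The Logarithmic Regret of DSEE

Vakili, Liu, and Zhao [1] showed that forced plays attain this order for all light-tailed rewards. Let $\Delta_2\le\dots\le\Delta_N$ be the gaps between the best mean and the other means. Let $\zeta,u_0$ be the tail parameters recalled in Sec. III-B. Take
$$0<a\le\frac1{2\zeta},\qquad 0<c<\Delta_2,\qquad \delta=\min\{c/2,\zeta u_0\},\qquad w>\frac1{a\delta^2}.$$
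Their main theorem [1, Theorem 1] states that DSEE with an exploration target of $\lceil w\log t\rceil$ plays per arm satisfies, for every $T$,
$$R_T\le \lceil w\log T\rceil\sum_{n=2}^N\Delta_n+2N\Delta_N\Big(1+\frac1{a\delta^2w-1}\Big).\tag{1}$$

The proof in [1] treats exploitation as an estimation problem. It introduces the event that all $N$ sample means are within $\delta$ of their expectations and splits the complement by a union bound. It then quotes a two-sided concentration inequality from [5] and estimates a series whose exponent can be arbitrarily close to $1$.

We replace these steps by the computation of one expectation. For the same policy and the same parameters, it gives
$$R_T\le\big(\lceil w\log T\rceil+2\big)\sum_{n=2}^N\Delta_n.\tag{2}$$
This implies (1), since $\sum_n\Delta_n\le N\Delta_N$. In particular, the divergence of (1) as $w$ approaches $1/(a\delta^2)$ is not a feature of the policy.

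### C. Extendability to Other Reward Models

The other three theorems of [1] on the classic MAB are also proved below. The near-logarithmic bound without prior knowledge follows from the same computation. For heavy tails, [1] relies on the Marcinkiewicz–Zygmund inequality and on the deviation bound for truncated means from [6]. Neither is needed here. The variations in [1, Sec. IV], such as those with several players, are outside our scope.

### D. Related Work

We know of no earlier proof of (1) simpler than the original. The recent analysis of a multi-agent DSEE policy by Feng *et al.* [7] still uses a good event, a union bound, and a quoted deviation bound. Other forced-exploration policies are studied in [8] for sub-Gaussian rewards and in [9] in the almost sure sense.

The tools used here are classical. The direct comparison of two equally sampled arms appears in Bubeck, Munos, and Stoltz [10, Proposition 1] for uniform sampling of bounded rewards. It also appears in the textbook analysis of explore-then-commit for sub-Gaussian rewards [11, Ch. 6]. These are the arguments closest to ours. Bounding an indicator by an exponential is the Bernstein–Chernoff method [12]. Our contribution to the light-tailed case is not a new inequality. It is the observation that the DSEE schedule permits this comparison at every exploitation time, which shortens the proof and doubles the exponent.

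For heavy tails, the deviation rate $k^{1-p}$ behind Theorem 3 is known from Baum and Katz [13]. As we recall, the resulting order $T^{1/p}$ was stated in the conference precursor [14] of [1], and we claim no priority for it. Our proof combines a moment induction in the style of von Bahr and Esseen [15] with negative drift, whose effect on moments is a familiar theme [16], [17]. Bounding the exponential of a truncated reward by a simple function of the untruncated one, as in Theorem 4, is in the spirit of Catoni [18].

## II. The Classic MAB

Each play of arm $n$ returns a fresh, independent copy of a random variable $X_n$ with finite mean $\theta_n$. For the analysis, label the arms so that $\theta_1\ge\dots\ge\theta_N$, and put $\Delta_n=\theta_1-\theta_n$. An arm is selected before its reward is drawn, so the regret is
$$R_T=\sum_{n=2}^N\Delta_n\,\mathbb E[\text{number of plays of arm } n \text{ at times } 1,\dots,T].$$
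Logarithms are natural, and $x_+=\max\{x,0\}$.

## III. Analysis of the DSEE Approach

We first count the plays made by the policy, and then treat light and heavy tails in turn.

### A. The General Structure

Let $k(2)\le k(3)\le\cdots$ be positive integers, called the targets, and set $k(1)=0$. Write $A(t)$ for the number of exploration times up to and including $t$.

> **The DSEE policy** [1, Fig. 1]. At time $t>1$:
>
> 1. If $A(t-1)<Nk(t)$, *explore*: take the next arm in a fixed cyclic order.
> 2. Otherwise, *exploit*: take an arm whose estimate, formed from its exploration rewards, is largest.

Ties may be broken in any way. Time $1$ may be either the first exploration time or an arbitrary play.

Let $X_{n,j}$ be the $j$th exploration reward of arm $n$. These variables are independent, because the exploration times are deterministic. Let $\hat\theta_n(k)$ be the estimate formed from $X_{n,1},\dots,X_{n,k}$. It is their average except in Theorem 4. Define
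$$q_n(k)=\Pr\big(\hat\theta_n(k)\ge\hat\theta_1(k)\big).$$

**Lemma 1.** For every $T\ge1$,
$$R_T\le\sum_{n=2}^N\Delta_n\Big(k(T)+1+\sum_{t=2}^Tq_n(k(t))\Big).\tag{3}$$

*Proof.* The targets never decrease, and exploration stops when the current target is met. Hence $A(t)\le Nk(t)$ for $t>1$, and arm $n$ is explored at most $k(T)$ times during $2,\dots,T$. Time $1$ adds at most one play.

At an exploitation time $t>1$ we also have $A(t)=A(t-1)\ge Nk(t)$, so every arm has *exactly* $k(t)$ exploration rewards. Arm $n$ can then be chosen only if $\hat\theta_n(k(t))\ge\hat\theta_1(k(t))$. ∎

### B. Under Light-Tailed Reward Distributions

**Definition 1.** The rewards are light-tailed if each $M_n(\lambda)=\mathbb E\,e^{\lambda(X_n-\theta_n)}$ is finite in a neighborhood of $0$.

In this case, for small enough $u_0>0$, all the second derivatives $M_n''$ have a common upper bound $\zeta>0$ on $[-u_0,u_0]$. These are the parameters of [1]. Since $M_n(0)=1$ and $M_n'(0)=0$, Taylor's formula gives
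$$M_n(\lambda)\le e^{\zeta\lambda^2/2}\qquad(|\lambda|\le u_0).\tag{4}$$

**Theorem 1.** Assume (4), and let $0<\delta\le\min\{\Delta_2/2,\zeta u_0\}$ and $w\ge2\zeta/\delta^2$. Then DSEE with $k(t)=\lceil w\log t\rceil$ satisfies (2) for every $T\ge1$.

*Proof.* Put $\lambda=\delta/\zeta\le u_0$. For $n\ge2$, the inequality $\mathbf 1\{x\ge0\}\le e^{\lambda x}$, independence, and (4) give
$$q_n(k)\le\mathbb E\prod_{j=1}^ke^{\lambda(X_{n,j}-X_{1,j})}
=\big(e^{-\lambda\Delta_n}M_n(\lambda)M_1(-\lambda)\big)^k
\le e^{k(-2\lambda\delta+\zeta\lambda^2)}=e^{-k\delta^2/\zeta}.\tag{5}$$
Thus $q_n(k(t))\le t^{-2}$. Substitute this into (3) and use $\sum_{t\ge2}t^{-2}<1$. ∎

The parameters of [1] satisfy $w>1/(a\delta^2)\ge2\zeta/\delta^2$. **This completes the proof of (1).** Nothing below is needed for it.

*Remark 1.* By (5), the regret is logarithmic as soon as $w>\zeta/\delta^2$, which is half the smallest threshold allowed in Sec. I-B. The threshold cannot be lowered further in general. For two Gaussian arms of variance $\zeta$ and gap $2\delta$, an exploitation at time $t$ errs with probability $t^{-w\delta^2/\zeta+o(1)}$. The regret is therefore polynomial when $w<\zeta/\delta^2$.

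*Remark 2.* The hypothesis of [1, Theorem 1] could also be read as allowing any $a>0$ for which $\Pr(|\hat\theta_n(k)-\theta_n|\ge\delta)\le2e^{-a\delta^2k}$ holds for all $n$ and $k$, even if $a>1/(2\zeta)$. Lemma 1 gives (1) under that reading too. If the total of arm $n$ is at least that of arm $1$ on each of $m$ disjoint blocks of $k$ samples, the same holds on their union. Hence
$$q_n(k)^m\le q_n(mk)\le4e^{-a\delta^2mk}.$$
Taking $m$th roots and letting $m\to\infty$ gives $q_n(k)\le e^{-a\delta^2k}$. The inner sum in (3) is then at most $1/(a\delta^2w-1)$.

When $\zeta$, $u_0$, and the gaps are unknown, slightly larger targets suffice, as in [1, Theorem 2].

**Theorem 2.** Let the rewards be light-tailed, and let $f(t)$ be positive and increase to infinity. Then DSEE with $k(t)=\lceil f(t)\log t\rceil$ satisfies
$$R_T\le\lceil f(T)\log T\rceil\sum_{n=2}^N\Delta_n+O(1).$$

*Proof.* For each arm with $\Delta_n>0$, computation (5) is valid with $\delta=\min\{\Delta_n/2,\zeta u_0\}$. It gives $q_n(k(t))\le t^{-2}$ once $f(t)\ge2\zeta/\delta^2$. The inner sum in (3) is therefore bounded. ∎

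### C. Under Heavy-Tailed Reward Distributions

#### 1) Sublinear Regret Using the Sample Mean

With only a $p$th moment, the function $x_+^p$ takes the place of the exponential.

**Lemma 2.** Let $p>1$, and let $Z_1,Z_2,\dots$ be i.i.d. with $\mathbb E|Z_1|^p<\infty$ and $\mathbb EZ_1<0$. There is a constant $C$ such that $\mathbb E[(Z_1+\dots+Z_k)_+^p]\le Ck$ for all $k$.

*Proof.* Choose $\varepsilon>0$ with $\mathbb E[Z_1+\varepsilon|Z_1|]\le0$. We claim that for some $K\ge1$ and all real $x,z$,
$$(x+z)_+^p\le x_+^p+p\,x_+^{p-1}(z+\varepsilon|z|)+K|z|^p.\tag{6}$$
This is clear for $x\le0$. For $x>0$, homogeneity reduces it to $x=1$. It then holds for $z$ near $0$ because $(1+z)^p=1+pz+o(|z|)$. Away from $0$, every term is bounded by a multiple of $|z|^p$, so a large $K$ suffices.

Put $x=Z_1+\dots+Z_{k-1}$ and $z=Z_k$ in (6). By independence, the middle term has nonpositive mean. Each step therefore raises the moment by at most $C=K\,\mathbb E|Z_1|^p$. ∎

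**Theorem 3.** Suppose that all rewards have a finite $p$th moment, $p>1$. Let $v>0$ and $\alpha\ge1/p$, and replace the exploration test by $A(t-1)<vt^\alpha$. The choice at an exploitation time may be arbitrary while some arm is unexplored. Then
$$R_T\le\Delta_N\lceil vT^\alpha\rceil+O(T^{1/p}).$$

*Proof.* There are at most $\lceil vT^\alpha\rceil$ exploration times, which accounts for the first term.

Fix an arm with $\Delta_n>0$ and let $d=\Delta_n/4$. If its sample mean is at least that of arm $1$, then either the former is at least $\theta_n+2d$ or the latter is at most $\theta_1-2d$. Take $Z_j=X_{n,j}-\theta_n-d$ in the first case and $Z_j=\theta_1-X_{1,j}-d$ in the second. If the arm concerned has $k$ samples, the event reads $Z_1+\dots+Z_k\ge kd$. By Lemma 2 and Markov's inequality, its probability is at most $Ck/(kd)^p$.

At an exploitation time $t>1$, both sample sizes are deterministic and at least $\lfloor vt^{1/p}/N\rfloor$. Arm $n$ is thus chosen with probability $O(t^{1/p-1})$. Summing over $t\le T$ gives $O(T^{1/p})$. ∎

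Taking $\alpha=1/p$ for $p\le2$ and $\alpha=1/(1+p/2)$ for $p>2$ yields both orders in [1, Theorem 3]. The choice $\alpha=1/p$ gives $O(T^{1/p})$ for every $p>1$. We have not tracked the implied constant.

#### 2) Logarithmic Regret Using the Truncated Sample Mean

Suppose that $\mathbb E|X_n|^p\le u$ for all $n$, where $1<p\le2$ and $u>0$. For $\delta>0$, set
$$\gamma=(\delta/4)^{p/(p-1)}u^{-1/(p-1)},\qquad
\hat\theta_n(k)=\frac1k\sum_{j=1}^kX_{n,j}\,\mathbf 1\Big\{|X_{n,j}|\le\Big(\frac{uj}{\gamma k}\Big)^{1/p}\Big\}.\tag{7}$$
This is the estimator of [6] as tuned in [1, Theorem 4], where $\gamma$ is written $a\delta^{p/(p-1)}$. That theorem assumes $\delta<\Delta_2/2$ and $w>1/\gamma$, and concludes (1) with $\gamma$ in place of $a\delta^2$. It is contained in the following.

**Theorem 4.** Let $0<\delta\le\Delta_2/2$ and $w\ge1/(2\gamma)$. Then DSEE with the estimator (7) and $k(t)=\lceil w\log t\rceil$ satisfies (2) for every $T\ge1$.

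*Proof.* For $0<b\le1$ and real $y$,
$$\exp\big(y\,\mathbf 1\{|y|\le b\}\big)\le1+y+b^{1-p}|y|^p.\tag{8}$$
If $|y|\le b$, this follows from $e^y\le1+y+y^2\le1+y+|y|^p$. If $|y|>b$, the last term is at least $|y|$, so the right side is at least $1$.

Let $B=(u/\gamma)^{1/p}=(4u/\delta)^{1/(p-1)}$. Then $\mathbb E|X_n/B|^p\le\gamma$ and $\delta/B=4\gamma$, and the $j$th truncation level in (7) is $B(j/k)^{1/p}$. As in (5),
$$q_n(k)\le\mathbb E\exp\big(k(\hat\theta_n(k)-\hat\theta_1(k))/B\big).$$
The exponential is a product of $2k$ independent factors of the form on the left of (8), with $b=(j/k)^{1/p}$ and with $y=X_{n,j}/B$ or $y=-X_{1,j}/B$. Take the mean of (8) for each factor and use $1+x\le e^x$. For $n\ge2$ this gives
$$q_n(k)\le\exp\Big(-\frac{k\Delta_n}B+2\gamma\sum_{j=1}^k(j/k)^{1/p-1}\Big).$$
Here $\Delta_n/B\ge8\gamma$, and the sum is at most $k\int_0^1x^{1/p-1}dx=pk\le2k$. Hence $q_n(k)\le e^{-4\gamma k}$ and $q_n(k(t))\le t^{-2}$. Lemma 1 finishes the proof. ∎

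## IV. A Variation of DSEE

A second version of the policy is described in [1, Sec. III-A], in which the sample means include the rewards collected during exploitation. The sample sizes are then random and unequal. A standard supermartingale form of the product argument still gives (1).

**Theorem 5.** Assume (4) and take the parameters of Sec. I-B. Then (1) also holds when the sample means use all past rewards.

*Proof.* Put $\lambda=\delta/\zeta$ and $\kappa=\zeta\lambda^2/2=\lambda\delta/2$, so that $\kappa\ge a\delta^2$. Let $s_1=-1$ and $s_i=1$ for $i\ge2$. Let $L_i(t)$ be the product of $e^{\lambda s_i(X-\theta_i)-\kappa}$ over all rewards $X$ received from arm $i$ before time $t$. By (4), each new factor has conditional mean at most $1$, so $\mathbb EL_i(t)\le1$.

If arm $n\ge2$ is exploited at time $t>1$, then for $i=1$ or $i=n$ the average of $s_i(X-\theta_i)$ is at least $\delta$. That arm has at least $w\log t$ rewards, so $L_i(t)\ge t^{\kappa w}$. By Markov's inequality, arm $n$ is exploited at time $t$ with probability at most $2t^{-a\delta^2w}$. Counting as in Lemma 1, its expected number of plays is at most $\lceil w\log T\rceil+1+2/(a\delta^2w-1)$, which implies (1). ∎

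## V. Conclusion

The logarithmic regret of DSEE follows from a count of plays and the mean of one product. Comparing each arm directly with the best one removes the estimation step from the original analysis, and reduces the additive term to two plays of each inferior arm. The heavy-tailed results require in addition only the scalar inequalities (6) and (8).
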